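\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Rate Gap Between Uniformly Stable Proper Learning\\ and Empirical Risk Minimization}
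\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform stability and uniform convergence are the two classical routes to generalization bounds. Both show that every class of VC dimension $d$ is agnostically learnable, but it has remained unclear whether stability can certify the optimal rate. At excess risk $\alpha$, the known bounds on the sample cost of $\gamma$-uniform stability are $\Omega(d/(\gamma\alpha))$ and $O(d\log(1/\alpha)/(\gamma\alpha))$. We close this gap for proper learners. For all $3\le d\le L\le\infty$, the worst-case sample complexity over classes of VC dimension at most $d$ and Littlestone dimension at most $L$, at failure probability $\beta$, is
\[
\Theta\left(\frac{\min\{L,\ d\log(1/\alpha)\}}{\gamma\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
As a consequence, on one fixed class, the best rate that uniform stability can certify for a proper learner is $\Theta(\sqrt{d\log(n/d)/n})$, while empirical risk minimization attains $O(\sqrt{d/n})$. The lower bound is built on graphs of large girth. It holds even for learners that are only required to resist the loss-based membership inference attack on each fixed record.
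\end{abstract}

\section{Introduction}

Algorithmic stability is a basic tool of learning theory. If replacing one training example changes the loss of a learner by at most $\gamma$ at every test point, then its expected generalization gap is at most $\gamma$ \citep{BE02}. This principle explains the generalization of regularized risk minimization and of stochastic gradient descent \citep{HRS16}, and it also yields sharp tail bounds \citep{FV19,BKZ20}.

In a qualitative sense, the tool is universal. \citet{SSSS10} proved that every learnable problem with bounded loss has a stable learner that approximately minimizes the empirical risk. Their conversion loses polynomially in the rate. For binary classes of VC dimension $d$, \citet{DF20} reduced the loss to a logarithm. They gave a proper $\gamma$-uniformly stable learner with excess risk $\alpha$ that uses
\[
O\left(\frac{d\log(1/\alpha)}{\gamma\alpha}+\frac{d}{\alpha^2}\right)
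\]
examples, and they proved that $\Omega(d/(\gamma\alpha)+d/\alpha^2)$ examples are necessary. Their logarithm comes from the size of a cover. The same logarithm appears in the classical analysis of empirical risk minimization (ERM), where chaining removes it \citep{Tal94}. This leaves a natural question: \emph{is the logarithm again an artifact of the analysis, or does stability force a slower rate?}

In this work, we answer the question for proper learners, meaning learners that output a possibly random member of the class. This is the setting of \citet{SSSS10}, and it includes the algorithm of \citet{DF20}. We show that the logarithm is necessary for every $d\ge3$. No proper learner can therefore be analyzed at the minimax rate through uniform stability alone, on all VC classes.

Our lower bound uses hypotheses indexed by the vertices of a regular graph of large girth. Each hypothesis orients the edges near its vertex toward that vertex. The graph is locally a tree, which keeps the VC dimension at three. An accurate learner must orient most edges at the optimal vertex inward, and a stable learner must behave similarly when the optimum moves across an edge. Counting edges shows that these two requirements conflict.

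We complement the lower bound with a proper stable learner whose cost is $O(L/(\gamma\alpha))$, with no logarithm, on classes of Littlestone dimension $L$. Together, the bounds determine the worst-case sample complexity in all five parameters $d,L,\gamma,\alpha,\beta$ (Theorem~\ref{thm:main}). Our lower bound does not apply to improper learners, for which the logarithmic gap remains open when $L\gg d$.

\section{Background and Related Work}

\paragraph{Notations.}
The domain $\cX$ is countable, and $\cH\subseteq\{0,1\}^{\cX}$ is a hypothesis class. An example is a pair $z=(x,y)\in\cX\times\{0,1\}$. For a sample $S=(z_1,\dots,z_n)$, we write $S^{i\leftarrow z}$ for $S$ with $z_i$ replaced by $z$. The vector $e_x$ is the indicator of $x$, and $\ip{v}{h}=\sum_x v_xh(x)$ for finitely supported $v$. Logarithms are in base two. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

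\subsection{Agnostic PAC Learning}

A \emph{proper learner} $A$ maps each sample $S$ of size $n$ to a probability distribution $A(S)$ on $\cH$. Its loss at $z=(x,y)$ is $\ell(A(S),z)=\Prob_{h\sim A(S)}[h(x)\ne y]$. We write $\err_D$ for the expected loss under a distribution $D$ and $\err_S$ for the average loss on $S$. The excess risk is $\ex_D(\cdot)=\err_D(\cdot)-\inf_{h\in\cH}\err_D(h)$.

\begin{definition}
$A$ is an \emph{$(\alpha,\beta)$-learner} if $\Prob_{S\sim D^n}[\ex_D(A(S))>\alpha]\le\beta$ for every $D$.
\end{definition}

Our lower bounds need only the weaker condition
\begin{equation}\label{eq:acc}
\E_{S\sim D^n}\min\left\{1,\frac{\ex_D(A(S))}{32\alpha}\right\}\le\frac1{16}\qquad\text{for every }D.
\end{equation}
It holds for every $(\alpha,1/32)$-learner, and for every learner with expected excess risk at most $\alpha$.

\begin{fact}[\citealp{Tal94,AB99}]\label{fact:vc}
Let $\VC(\cH)=d\ge1$. For every $D$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
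\[
\sup_{h\in\cH}|\err_S(h)-\err_D(h)|\le C\sqrt{(d+\log(1/\beta))/n}.
\]
For $\alpha,\beta\le1/200$, every $(\alpha,\beta)$-learner has $n\ge c\,(d+\log(1/\beta))/\alpha^2$.
\end{fact}

The usual lower bound covers randomized predictions. Its hard distributions have a Bayes classifier in $\cH$, so rounding the mean prediction at $1/2$ at most doubles the excess risk.

The Littlestone dimension $\Ldim(\cH)$ is the optimal mistake bound in realizable online learning \citep{Lit88}. It satisfies $\VC(\cH)\le\Ldim(\cH)\le\log|\cH|$. Beyond these inequalities, we use only the following bound on sequential Rademacher complexity.

\begin{fact}[\citealp{ABDMNY21}]\label{fact:seq}
There is an absolute constant $C_0\ge1$ with the following property. Let $\Ldim(\cH)\le L$, let $\epsilon_1,\dots,\epsilon_B$ be independent uniform signs, and let each $x_t\in\cX$ be a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Then
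$\E\sup_{h\in\cH}\sum_{t\le B}\epsilon_th(x_t)\le C_0\sqrt{LB}$.
\end{fact}

\subsection{Algorithmic Stability}

\begin{definition}[Uniform stability, \citealp{BE02,DF20}]
$A$ is \emph{$\gamma$-uniformly stable} if
$|\ell(A(S),z)-\ell(A(S^{i\leftarrow z'}),z)|\le\gamma$ for all $S,i,z,z'$.
\end{definition}

The best previous upper bound runs the exponential mechanism on a cover built from a random subsample.

\begin{fact}[\citealp{DF20}, Theorem 1 and its proof]\label{fact:df}
Let $\VC(\cH)\le d$, $\alpha\in(0,1/2]$, $\gamma\in(0,1]$ and $n\ge Cd\log(1/\alpha)/(\gamma\alpha)$. There is a proper $\gamma$-uniformly stable learner with
$\err_S(A(S))\le\min_{h\in\cH}\err_S(h)+\alpha$ for every $S$ of size $n$.
\end{fact}

Two known logarithmic lower bounds are related to ours. \citet{EMMZ20} show that a soft maximum over $K$ options must lose a factor $\log K$ if it is Lipschitz from $\ell_\infty$ to total variation. In that problem every subset of the options can be perturbed and tested, which corresponds to VC dimension of order $\log K$. Proper learning can also require a factor $\log(1/\alpha)$ in the realizable case \citep{BHMZ20}, but that cost is dominated by the agnostic term $d/\alpha^2$.

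\subsection{Membership Inference and Private Prediction}

The loss-based attack of \citet{YGFJ18} declares a record to be a training member when the model classifies it correctly. We measure its success on a fixed target record.

\begin{definition}[Loss advantage]\label{def:adv}
For a distribution $D$ and a record $z$ in its support, let
\[
\Adv(A,D,z)=\frac1n\sum_{i=1}^n\E_{S\sim D^n}\bigl[\ell(A(S),z)-\ell(A(S^{i\leftarrow z}),z)\bigr],
\]
and let $\Adv(A)=\sup_{D,z}\Adv(A,D,z)$.
\end{definition}

The average of $\Adv(A,D,z)$ over $z\sim D$ is the expected generalization gap. Uniform stability implies $\Adv(A)\le\gamma$. So does the uniform-RO stability of \citet{SSSS10}, which averages over the replaced index $i$.

A learner has \emph{$(\varepsilon,\delta)$-private predictions} \citep{DwF18} if
$\ell(A(S),z)\le e^\varepsilon\ell(A(S^{i\leftarrow z'}),z)+\delta$ for all $S,i,z,z'$. Every $(\varepsilon,\delta)$-differentially private learner has this property, and the property implies $(\varepsilon+\delta)$-uniform stability. \citet{LWY25} determined the agnostic sample complexity of private prediction up to logarithmic factors.

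\section{Lower Bound for Stable Proper Learners}

The argument has three parts. We first show that the loss advantage controls how fast the mean prediction can change with the data distribution (Lemma~\ref{lem:link}). We then construct the hard class and record its properties (Properties~\ref{prop:count}--\ref{prop:cone}). Finally, we compare the behavior of a learner at the vertices and at the edges of the underlying graph (Theorem~\ref{thm:lower}).

\subsection{Linking the Loss Advantage to the Data Distribution}

Fix a set $\cX_0\subseteq\cX$ of $N$ points and a number $M>0$. For $v\in\mathbb{R}^{\cX_0}$ with $\|v\|_\infty<M$, define a distribution on $\cX_0\times\{0,1\}$ by
\begin{equation}\label{eq:Dv}
D_v(x,0)=\frac{M}{Z(v)},\qquad D_v(x,1)=\frac{M+v_x}{Z(v)},\qquad Z(v)=\sum_{x\in\cX_0}(2M+v_x).
\end{equation}
We have $NM\le Z(v)\le3NM$. Since $Z(v)\err_{D_v}(h)=\sum_x(M+v_x)-\ip{v}{h}$,
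\begin{equation}\label{eq:excess}
\ex_{D_v}(h)\ \ge\ \frac{\max_{h'\in\cH}\ip{v}{h'}-\ip{v}{h}}{3NM}\qquad\text{for all }h\in\cH.
\end{equation}
Let $F_x(v)$ be the probability that $h(x)=1$ when $S\sim D_v^n$ and $h\sim A(S)$.

\begin{lemma}[Sensitivity of the mean prediction]\label{lem:link}
If $\Adv(A)\le\gamma$ with $\gamma>0$, then for all $x\in\cX_0$ and $\|v\|_\infty<M$,
\[
\frac{\partial F_x}{\partial v_x}(v)\le\frac{n\gamma}{NM}.
\]
\end{lemma}

\begin{proof}
Let $z=(x,1)$ and $f(S)=1-\ell(A(S),z)$, so that $F_x(v)=\E_{S\sim D_v^n}f(S)$. By \eqref{eq:Dv}, $\partial D_v/\partial v_x=(\delta_z-D_v)/Z(v)$, where $\delta_z$ is the point mass at $z$. The product rule gives
\[
\frac{\partial F_x}{\partial v_x}(v)=\frac1{Z(v)}\sum_{i=1}^n\E\bigl[f(S^{i\leftarrow z})-f(S)\bigr]=\frac{n}{Z(v)}\Adv(A,D_v,z).\qedhere
\]
\end{proof}

\subsection{A Class Built on Graphs of Large Girth}

\citet{ES63} proved that for every $g\ge3$ there is a $4$-regular graph of girth at least $g$ with at most $3^g$ vertices. For each integer $r\ge1$, fix a connected such graph $G_r=(V_r,E_r)$ with $g=4r+2$. Its number of vertices satisfies
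\[
K_r:=|V_r|\le3^{4r+2}\le2^{10r}.
\]
Let $\cX_r$ be the set of its $4K_r$ directed edges. For $x=(u,u')$, write $\bar x=(u',u)$. For vertices $u$ and $a$, define
\begin{equation}\label{eq:class}
s_u(a)=\bigl(r-\dist(a,u)\bigr)_+,\qquad h_a(u,u')=\bigl(s_u(a)-s_{u'}(a)\bigr)_+.
\end{equation}
Thus $h_a(u,u')=1$ if $\dist(a,u)<r$ and $u$ is strictly closer to $a$ than $u'$ is. Otherwise $h_a(u,u')=0$.

For $R\in\{1,2,\dots,\infty\}$, let $\cG_R$ be the following class on the disjoint union of the sets $\cX_r$ with $r\le R$. It contains the zero function. For each $r\le R$ and $a\in V_r$, it also contains $h_a$, extended by zero outside $\cX_r$. For finite $R$ we have $\log|\cG_R|\le11R$.

The next three properties are proved in Appendix~\ref{app:properties}.

\begin{property}[Local counts]\label{prop:count}
Every $h\in\cG_R$ satisfies $h(x)+h(\bar x)\le1$ for all $x$. If $a,u\in V_r$ and $\dist(a,u)<r$, then $\sum_{u'\sim u}h_a(u,u')\ge3$.
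\end{property}

\begin{property}[Bounded VC dimension]\label{prop:vc}
$1\le\VC(\cG_R)\le3$.
\end{property}

\begin{property}[Realizing the scores $s_u$]\label{prop:cone}
For each $r$ there are a number $\bar s\in[0,r/2]$ and vectors $p_u\in[-1,1]^{\cX_r}$, $u\in V_r$, such that
\[
\ip{p_u}{h_a}=s_u(a)-\bar s\qquad\text{for all }u,a\in V_r.
\]
For each $x=(u,u')\in\cX_r$, the vector
\begin{equation}\label{eq:kappa}
\kappa_x=(p_u-e_x)-(p_{u'}-e_{\bar x})
\end{equation}
satisfies $\kappa_{\bar x}=-\kappa_x$, $\|\kappa_x\|_\infty\le3$, and $\ip{\kappa_x}{h_a}=0$ for all $a\in V_r$.
\end{property}

To reach larger dimensions, we take products. The class $\cG_R^k$ lives on $k$ disjoint copies of the domain, which we call blocks. Its members are the tuples $h=(h^1,\dots,h^k)$ with $h^j\in\cG_R$, acting by $h(j,x)=h^j(x)$. VC dimension is additive over blocks, so
\begin{equation}\label{eq:dims}
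k\le\VC(\cG_R^k)\le3k,\qquad\Ldim(\cG_R^k)\le11kR.
\end{equation}

\subsection{Bound on the Sample Size}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge1$ and $1\le r\le R$, with $k$ and $r$ integers. Let $\gamma>0$ and $0<\alpha\le2^{-37r}$. If a proper learner $A$ for $\cG_R^k$ satisfies \eqref{eq:acc} and $\Adv(A)\le\gamma$, then
\[
n\ \ge\ \frac{kr}{1024\,\gamma\alpha}.
\]
\end{theorem}

\begin{proof}
Write $K=K_r$. We use the distributions \eqref{eq:Dv} with
\[
\cX_0=[k]\times\cX_r,\qquad N=4kK,\qquad M=\frac{r}{768K\alpha},\qquad\text{so that}\quad NM=\frac{kr}{192\alpha}.
\]
Since $1/\alpha\ge2^{17}\cdot2^{20r}\ge76800K^2$, we have $M\ge100K$.

\emph{Step 1: a random instance.}
Choose one orientation of each of the $2K$ edges of $G_r$. Let
\[
\xi=\sum_{x\text{ chosen}}t_x\kappa_x,\qquad\text{with the }t_x\text{ independent and uniform on }[-16,16].
\]
By Property~\ref{prop:cone}, $\|\xi\|_\infty\le96K$ and $\ip{\xi}{h}=0$ for all $h\in\cG_R$. Shifting one coefficient $t_x$ by $1$ or $-1$ changes its law by $1/32$ in total variation. Hence
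\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(\xi,\ \xi+\kappa_x)\le\frac1{32}\qquad\text{for every }x\in\cX_r.
\end{equation}
Draw uniform vertices $u_1,\dots,u_k$ and copies $\xi_1,\dots,\xi_k$ of $\xi$, all independently. Set
\[
v=(p_{u_1}+\xi_1,\ \dots,\ p_{u_k}+\xi_k).
\]
For $j\in[k]$, $x=(u,u')\in\cX_r$ and $\theta\in[0,1]$, let $v^{j,x,\theta}$ be $v$ with its $j$th block replaced by $p_u-\theta e_x+\xi_j$. All these vectors have sup norm at most $96K+2<M$. Define
\[
Q_{j,x}(\theta)=\E\,F_{(j,x)}\bigl(v^{j,x,\theta}\bigr),\qquad
Q(\theta)=\frac1{4kK}\sum_{j\in[k]}\sum_{x\in\cX_r}Q_{j,x}(\theta).
\]

\emph{Step 2: accuracy makes $Q(0)$ large.}
Fix $v$, and let $h\in\cG_R^k$. Call block $j$ \emph{good} for $h$ if $h^j=h_a$ for some $a\in V_r$ with $\dist(a,u_j)<r$, and \emph{bad} otherwise. Let $b(h)$ be the fraction of bad blocks.

By Property~\ref{prop:cone}, the largest possible contribution of a block to $\ip{v}{h}$ is $r-\bar s$, attained by $h_{u_j}$. In a bad block, either $h^j=h_a$ with $a\in V_r$ and $s_{u_j}(a)=0$, or $h^j$ vanishes on $\cX_r$. The contribution is then $-\bar s$ or $0$. In both cases it is at least $r/2$ below the maximum. So \eqref{eq:excess} gives
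\[
\ex_{D_v}(h)\ge\frac{k\,b(h)\,r/2}{3NM}=32\alpha\,b(h).
\]
For every $S$, it follows that $\E_{h\sim A(S)}b(h)\le\min\{1,\ex_{D_v}(A(S))/(32\alpha)\}$. By \eqref{eq:acc}, $\E\,b(h)\le1/16$ when $S\sim D_v^n$ and $h\sim A(S)$.

Now let $v$ be random again. For each $j$ and a uniform directed edge $x=(u,u')$, the vector $v^{j,x,0}$ has the law of $v$, with $u$ in the role of $u_j$ and $u'$ a uniform neighbor of $u$. Applying Property~\ref{prop:count} in the good blocks yields
\begin{equation}\label{eq:Q0}
Q(0)=\E\left[\frac1k\sum_{j=1}^k\frac14\sum_{u'\sim u_j}h^j(u_j,u')\right]\ge\frac34\bigl(1-\E\,b(h)\bigr)\ge\frac{45}{64}.
\end{equation}

\emph{Step 3: counting makes $Q(1)$ small.}
Fix $j$ and $x=(u,u')$. The $j$th blocks of $v^{j,x,1}$ and $v^{j,\bar x,1}$ are $p_u-e_x+\xi_j$ and $p_{u'}-e_{\bar x}+\xi_j$. Their other blocks coincide and are independent of $\xi_j$. By \eqref{eq:kappa} and \eqref{eq:tv}, the laws of the two vectors are within $1/32$ in total variation. Moreover, $F_{(j,x)}+F_{(j,\bar x)}\le1$ pointwise by Property~\ref{prop:count}, and both functions take values in $[0,1]$. Therefore $Q_{j,x}(1)+Q_{j,\bar x}(1)\le1+1/32$. Averaging over $j$ and $x$ gives
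\begin{equation}\label{eq:Q1}
Q(1)\le\frac{33}{64}.
\end{equation}

\emph{Step 4: the advantage bounds the difference.}
As $\theta$ decreases from $1$ to $0$, coordinate $(j,x)$ of $v^{j,x,\theta}$ increases by one and no other coordinate changes. Lemma~\ref{lem:link} gives $Q(0)-Q(1)\le n\gamma/(NM)$. Combining this with \eqref{eq:Q0} and \eqref{eq:Q1},
\[
n\gamma\ \ge\ \frac{3}{16}NM=\frac{kr}{1024\,\alpha}.\qedhere
\]
\end{proof}

When the Littlestone dimension is comparable to $d$, a simpler class suffices. The next lemma is the $\Omega(d/(\gamma\alpha))$ bound of \citet{DF20}, restated for the loss advantage.

\begin{lemma}[Lower bound for the cube]\label{lem:cube}
Let $\cH=\{0,1\}^{[d]}$, $\gamma>0$ and $0<\alpha\le1/200$. If a proper learner satisfies \eqref{eq:acc} and $\Adv(A)\le\gamma$, then $n\ge d/(256\gamma\alpha)$.
\end{lemma}

\begin{proof}
Take $\cX_0=[d]$, $M=1/(96\alpha)>1$, and $v$ uniform in $\{-1,1\}^d$. Let $b(h)$ be the fraction of points $x$ with $2h(x)-1\ne v_x$. By \eqref{eq:excess}, $\ex_{D_v}(h)\ge32\alpha\,b(h)$, so $\E\,b(h)\le1/16$ as above. Lemma~\ref{lem:link} then gives
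\[
\frac78\le1-2\,\E\,b(h)=\frac1d\sum_{x}\Bigl(\E[F_x(v)\mid v_x=1]-\E[F_x(v)\mid v_x=-1]\Bigr)\le\frac{2n\gamma}{dM}.
\]
Hence $n\gamma\ge7d/(1536\alpha)\ge d/(256\alpha)$.
\end{proof}

\paragraph{Why large girth forces the logarithm.}
A learner may miss the optimal vertex by a distance of order $r$. One might hope to use this slack to spread any change of the optimum over $r$ steps. The proof shows that the slack does not help. Every hypothesis within distance less than $r$ of a vertex orients at least three of its four edges inward, while an edge can point toward only one of its endpoints. So one step across an edge must change a prediction by a constant, whatever the value of $r$. The graph has $2^{O(r)}$ vertices, which allows $r$ of order $\log(1/\alpha)$.

This counting is the classical obstruction to amenability on trees. \citet{Wil11} showed that the corresponding averaging property, Property~A, fails for graphs of large girth. The random vector $\xi$ is a F{\o}lner-type average over an abelian group. It makes distributions that give the same scores to all hypotheses nearly interchangeable. Abelian covers play a related role in the embeddings of \citet{AGS12}.

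\section{Upper Bounds Without the Logarithm}

\subsection{Stability Bound for Littlestone Classes}

We build a regularizer on $\conv(\cH)$, the set of finite convex combinations of hypotheses, from the martingale inequality of Fact~\ref{fact:seq}. This method goes back to \citet{Pis75} and was brought to online learning by \citet{SST11}. \citet{GSJ25} obtain regularizers for online linear optimization with no logarithmic loss. We give a direct discrete construction suited to uniform stability.

Let $\Lambda$ be the set of finitely supported integer vectors on $\cX$, and let $\sigma(v)=\max_{h\in\cH}\ip{v}{h}$. The function $\sigma$ is convex and subadditive.

\begin{lemma}[A smooth potential]\label{lem:potential}
Let $\Ldim(\cH)\le L$ with $1\le L<\infty$, and let $\lambda\in(0,1]$. There is a function $\Phi:\Lambda\to\mathbb{R}$ such that $\Phi\ge\sigma$, $\Phi(0)\le6C_0^2L/\lambda$, and
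\begin{equation}\label{eq:smooth}
\Phi(v+2e_x)+\Phi(v-2e_x)\le2\Phi(v)+2\lambda\qquad\text{for all }v\in\Lambda,\ x\in\cX.
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A \emph{strategy} consists of a bounded stopping time $\tau\ge0$ and of points $x_t$ that depend only on $\epsilon_1,\dots,\epsilon_{t-1}$. Put $W=2\sum_{t\le\tau}\epsilon_te_{x_t}$ and
\[
\Phi(v)=\sup_{\text{strategies}}\E\bigl[\sigma(v+W)-\lambda\tau\bigr].
\]
The choice $\tau=0$ gives $\Phi\ge\sigma$. Taking one step at $x$ and then continuing with near-optimal strategies gives \eqref{eq:smooth}. Subadditivity gives $\Phi(v)\le\sigma(v)+\Phi(0)$, so it remains to bound $\Phi(0)$.

Cut time into intervals of length $B=\lceil4C_0^2L/\lambda^2\rceil$. A strategy enters at most $\tau/B+1$ intervals, and whether it enters an interval is determined before the interval begins. By subadditivity, $\sigma(W)$ is at most the sum of $\sigma$ over the increments of $W$ in the entered intervals.

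Condition on the history before an entered interval. If the strategy stops inside it, complete the interval with further steps at a fixed point. The added steps have conditional mean zero, so by Jensen's inequality they do not decrease the expected value of $\sigma$ at the increment. By Fact~\ref{fact:seq}, this expected value is at most $2C_0\sqrt{LB}$. Hence
\[
\E[\sigma(W)-\lambda\tau]\le2C_0\sqrt{LB}+\bigl(2C_0\sqrt{L/B}-\lambda\bigr)\E\tau\le2C_0\sqrt{LB}.
\]
Since $B\le8C_0^2L/\lambda^2$, the right side is at most $6C_0^2L/\lambda$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Ldim(\cH)\le L$ with $1\le L<\infty$, and let $\gamma\in(0,1]$. For every $n$ there is a proper $\gamma$-uniformly stable learner such that, for every $S$,
\[
\err_S(A(S))\le\min_{h\in\cH}\err_S(h)+\frac{25C_0^2L}{\gamma n}.
\]
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:potential} with $\lambda=\gamma/4$. For $f\in\conv(\cH)$, let
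\[
\Psi(f)=\sup_{v\in\Lambda}\bigl(\ip{v}{f}-\Phi(v)\bigr).
\]
Taking $v=0$ and using $\Phi\ge\sigma$ shows that $-\Phi(0)\le\Psi\le0$.

Let $v_S=\sum_i(2y_i-1)e_{x_i}$. The learner selects $f_S\in\conv(\cH)$ that maximizes $\ip{v_S}{f}-\Psi(f)$ to within $\lambda$. It outputs a distribution on $\cH$ with mean $f_S$.

\emph{Accuracy.} For every $h\in\cH$,
\[
\ip{v_S}{f_S}\ge\ip{v_S}{h}-\Psi(h)+\Psi(f_S)-\lambda\ge\ip{v_S}{h}-\Phi(0)-\lambda.
\]
A distribution with mean $f$ makes $\sum_iy_i-\ip{v_S}{f}$ mistakes on $S$ in expectation. The claimed bound follows from $\Phi(0)+\lambda\le25C_0^2L/\gamma$.

\emph{Stability.} Let $S$ and $S'$ differ in one example. Write $f=f_S$, $f'=f_{S'}$ and $q=(f+f')/2$. For any $v\in\Lambda$ and $x\in\cX$, inequality \eqref{eq:smooth} gives
\begin{align*}
\Psi(f)+\Psi(f')&\ge\ip{v+2e_x}{f}+\ip{v-2e_x}{f'}-\Phi(v+2e_x)-\Phi(v-2e_x)\\
&\ge2\bigl(\ip{v}{q}-\Phi(v)\bigr)+2\bigl(f(x)-f'(x)\bigr)-2\lambda.
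\end{align*}
The same holds with $f$ and $f'$ exchanged. Taking suprema over $v$ and $x$,
\begin{equation}\label{eq:convex}
\Psi(f)+\Psi(f')-2\Psi(q)\ge2\|f-f'\|_\infty-2\lambda.
\end{equation}
On the other hand, compare each of $f$ and $f'$ with $q$ in its own objective, and add the two inequalities. Since $\|v_S-v_{S'}\|_1\le2$,
\[
\Psi(f)+\Psi(f')-2\Psi(q)\le\tfrac12\ip{v_S-v_{S'}}{f-f'}+2\lambda\le\|f-f'\|_\infty+2\lambda.
\]
Together with \eqref{eq:convex}, this gives $\|f-f'\|_\infty\le4\lambda=\gamma$.
\end{proof}

\subsection{Stability Bound for VC Dimension One}

Some restriction on $d$ is needed for the logarithmic lower bound. At VC dimension one, the cost of stability is $O(1/(\gamma\alpha))$ even for finite classes of arbitrarily large Littlestone dimension. The proof uses the known tree structure of such classes \citep{BD15}.

\begin{proposition}\label{prop:one}
Let $\cH$ be finite with $\VC(\cH)=1$, and let $\gamma\in(0,1]$. There is a proper $\gamma$-uniformly stable learner with $\err_S(A(S))\le\min_h\err_S(h)+2/(\gamma n)$ for every $S$.
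\end{proposition}

\begin{proof}
Fix $h_0\in\cH$, and let $I_x=\{h:h(x)\ne h_0(x)\}$. Any two sets $I_x$ and $I_{x'}$ are nested or disjoint, since otherwise $\{x,x'\}$ is shattered. We can therefore order $\cH$ so that every $I_x$ is an interval.

Draw $t$ uniformly from $[0,4/\gamma]$. Output the first hypothesis whose number of mistakes on $S$ is within $t$ of the minimum. The expected number of extra mistakes is at most $2/\gamma$.

The output lies among the first $j$ hypotheses exactly when $t\ge\Delta_j$, where $\Delta_j$ is the least number of mistakes among them minus the overall minimum. Replacing one example changes $\Delta_j$ by at most $2$. It therefore changes the probability of each initial segment by at most $\gamma/2$, and the probability of each interval $I_x$ by at most $\gamma$.
\end{proof}

\section{The Sample Complexity of Stable Proper Learning}

\subsection{Matching Bounds}

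\begin{theorem}[Sample complexity]\label{thm:main}
Let $3\le d\le L\le\infty$ with $d$ finite. Let $0<\alpha\le2^{-37}$, $0<\beta\le1/200$ and $0<\gamma\le1$, and put
\[
n^*=\frac{\min\{L,\ d\log(1/\alpha)\}}{\gamma\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}.
\]
\begin{enumerate}
\item Every class with $\VC(\cH)\le d$ and $\Ldim(\cH)\le L$ has a proper $\gamma$-uniformly stable $(\alpha,\beta)$-learner with $n\le Cn^*$.
\item There is such a class $\cH_{d,L}$, depending only on $d$ and $L$, for which every proper $(\alpha,\beta)$-learner with $\Adv(A)\le\gamma$ has $n\ge cn^*$. In particular, this holds for every proper $\gamma$-uniformly stable $(\alpha,\beta)$-learner.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, use the better of Fact~\ref{fact:df} and Theorem~\ref{thm:upper} to reach empirical excess error $\alpha/2$. By Fact~\ref{fact:vc}, with probability at least $1-\beta$ the empirical and true errors differ by at most $\alpha/4$ for all hypotheses, and hence for all mixtures of hypotheses. On this event the excess risk is at most $\alpha$.

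For the second part, let $k=\lfloor d/3\rfloor\ge d/5$ and $R=\lfloor L/(11k)\rfloor$, with $R=\infty$ if $L=\infty$. We first show that \eqref{eq:acc} and $\Adv(A)\le\gamma$ imply
\begin{equation}\label{eq:first}
n\ \ge\ c\,\frac{\min\{L,\ d\log(1/\alpha)\}}{\gamma\alpha}.
\end{equation}

If $R=0$, then $L<4d$. Let $\cH_{d,L}=\{0,1\}^{[d]}$, whose VC and Littlestone dimensions both equal $d$. Lemma~\ref{lem:cube} gives \eqref{eq:first}.

If $R\ge1$, let $\cH_{d,L}=\cG_R^k$. It satisfies the dimension bounds by \eqref{eq:dims}. Apply Theorem~\ref{thm:lower} with $r=\min\{R,\lfloor\log(1/\alpha)/37\rfloor\}\ge1$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
\[
kr\ge\min\left\{\frac{L}{22},\ \frac{d\log(1/\alpha)}{370}\right\},
\]
which again gives \eqref{eq:first}.

In both cases $\VC(\cH_{d,L})\ge d/5$, so Fact~\ref{fact:vc} supplies the second term of $n^*$.
\end{proof}

\subsection{The Best Rate That Stability Can Certify}

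A stability analysis bounds the expected excess risk by $\gamma+\rho$, where $\gamma$ is the stability parameter and $\rho$ bounds the expected empirical excess error. Any such certificate is at least $\gamma$, and at least the true expected excess risk. It is therefore at least
\[
\eta(A)=\max\Bigl\{\Adv(A),\ \sup_D\E_{S\sim D^n}\ex_D(A(S))\Bigr\}.
\]

\begin{corollary}[Rate gap]\label{cor:rate}
Let $d\ge3$, $\cH=\cH_{d,\infty}$ and $n\ge2d$. Every proper learner satisfies
\[
\eta(A)\ \ge\ c\sqrt{\frac{d\log(n/d)}{n}}.
\]
Some proper uniformly stable learner has $\gamma+\rho\le C\sqrt{d\log(n/d)/n}$. ERM has expected excess risk at most $C\sqrt{d/n}$.
\end{corollary}

\begin{proof}
Let $\eta>\eta(A)$. If $\eta>\min\{2^{-37},(d/n)^{1/4}\}$, then $\eta\ge c\sqrt{d\log(n/d)/n}$, because $\log y/\sqrt y$ is bounded for $y\ge2$. Otherwise, apply \eqref{eq:first} with $\alpha=\gamma=\eta$. This gives
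\[
n\eta^2\ge c\,d\log(1/\eta)\ge(c/4)\,d\log(n/d).
\]
Letting $\eta$ decrease to $\eta(A)$ proves the first claim.

For the second claim, apply Fact~\ref{fact:df} with $\alpha=\gamma=C_1\sqrt{d\log(n/d)/n}$ and $C_1$ large. If this number exceeds $1/2$, a constant learner suffices. The third claim follows by integrating the tail bound of Fact~\ref{fact:vc}.
\end{proof}

The same problem can be read as stochastic convex optimization, with feasible set $\conv(\cH)$ and affine losses $f\mapsto|f(x)-y|$. An algorithm that returns a feasible point is a proper learner. For $d=3$, this is a convex problem with minimax rate $\Theta(1/\sqrt n)$ on which no algorithm has both excess risk and uniform stability $o(\sqrt{\log n/n})$.

\subsection{A Consequence for Approximate Privacy}

For a finite class, the exponential mechanism is an $\varepsilon$-differentially private proper learner whose privacy cost is $O(\log|\cH|/(\varepsilon\alpha))$ at constant confidence \citep{KLNRS11}. At high accuracy, this cost is optimal already at VC dimension three. This remains true if only predictions are protected and $\delta$ is as large as $\varepsilon$.

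\begin{corollary}\label{cor:dp}
There are arbitrarily large finite classes with $\VC(\cH)\le3$ for which the following holds. If $0<\alpha\le|\cH|^{-24}$, then every proper $(\alpha,1/32)$-learner with $(\varepsilon,\delta)$-private predictions has
\[
n\ge\frac{c\log|\cH|}{(\varepsilon+\delta)\,\alpha}.
\]
\end{corollary}

\begin{proof}
Take $\cH=\cG_R$. A sphere of radius $R$ in $G_R$ has $4\cdot3^{R-1}$ vertices, so $|\cH|\ge3^R$ and $\alpha\le3^{-24R}\le2^{-37R}$. Apply Theorem~\ref{thm:lower} with $k=1$, $r=R$ and $\gamma=\varepsilon+\delta$, and use $\log|\cH|\le11R$.
\end{proof}

This is incomparable with the lower bounds of \citet{ST26} for private learning at constant VC dimension. Their bounds grow much more slowly with $|\cH|$, but they do not need high accuracy.

\section{Conclusion}

We determined, up to constant factors, the worst-case sample complexity of uniformly stable proper agnostic learning for every VC dimension $d\ge3$ and every bound $L\ge d$ on the Littlestone dimension. The cost of stability is governed by $\min\{L,d\log(1/\alpha)\}$. The logarithm that chaining removes from the analysis of ERM thus cannot be removed from a stability analysis of proper learning.

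Two cases remain open. The first is VC dimension two, which lies between Proposition~\ref{prop:one} and Theorem~\ref{thm:main}. The second is improper learning with $L\gg d$. Our proof uses properness because the perturbation $\xi$ is invisible to every hypothesis in the class, whereas a predictor outside the class could lower its risk by correlating with $\xi$.

\appendix

\section{Proofs of Properties \ref{prop:count}, \ref{prop:vc} and \ref{prop:cone}}\label{app:properties}

We use one consequence of the girth throughout. In $G_r$, the vertices within distance $2r$ of any vertex induce a tree. Indeed, an edge outside a breadth-first search tree of this ball would close a cycle of length at most $4r+1$.

\begin{proof}[Proof of Property~\ref{prop:count}]
The two differences $s_u(a)-s_{u'}(a)$ and $s_{u'}(a)-s_u(a)$ cannot both be positive. This gives the first claim.

Suppose that $\dist(a,u)<r$. Then $u$ and its four neighbors lie in the tree around $a$. At most one neighbor is the parent of $u$, and all the others are strictly farther from $a$ than $u$ is. Each of those has $h_a(u,u')=1$.
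\end{proof}

\begin{proof}[Proof of Property~\ref{prop:vc}]
The class contains the zero function and a nonzero function, so its VC dimension is at least one.

Suppose that four points $x_i=(u_i,u_i')$, $i=1,\dots,4$, are shattered. Some $h_{a_0}$ equals one on all of them. They therefore lie in a single $\cX_r$, and their endpoints are within distance $r$ of $a_0$. By Property~\ref{prop:count}, they come from four different undirected edges.

Let $T$ be the tree induced by the vertices within distance $2r$ of $a_0$. Every path of length less than $r$ that starts at an endpoint of some $x_i$ stays in $T$. Thus $h_a(x_i)=0$ for $a\notin T$. For $a\in T$, the value $h_a(x_i)$ can be computed using distances in $T$.

A \emph{branch} at a vertex $w$ of $T$ is a component of $T-w$, together with the edge that joins it to $w$. We claim that at some $w$, every branch contains at most two of the four edges. Otherwise, let each vertex select the first edge of a branch that contains at least three of them. A finite tree has more vertices than edges, so some edge is selected by both of its endpoints. The two corresponding branches share only that edge. Together they contain at least $3+3-1=5$ of the four edges, which is impossible.

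Fix such a $w$. The nonzero branch counts are $(2,2)$, $(2,1,1)$ or $(1,1,1,1)$. After renumbering, no branch contains both an edge of $\{x_1,x_2\}$ and an edge of $\{x_3,x_4\}$.

Set $\tau_i=r-\dist(w,u_i)$ if $u_i$ is closer to $w$ than $u_i'$ is, and $\tau_i=0$ otherwise. Suppose that $a\in T$ does not lie in the branch of $x_i$; the vertex $w$ itself lies in no branch. Then the paths from $a$ to both endpoints of $x_i$ pass through $w$, so
\begin{equation}\label{eq:nested}
h_a(x_i)=\mathbf{1}\{\dist(a,w)<\tau_i\}.
\end{equation}
Renumber within each pair so that $\tau_1\ge\tau_2$ and $\tau_3\ge\tau_4$.

The pattern $(0,1,0,1)$ is nonzero, so it must be realized by some $h_a$ with $a\in T$. By \eqref{eq:nested}, the values $(0,1)$ on $(x_1,x_2)$ force $a$ to lie in the branch of $x_1$ or of $x_2$. Likewise, $a$ lies in the branch of $x_3$ or of $x_4$. A vertex lies in at most one branch, which contradicts the choice of the pairs.
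\end{proof}

\begin{proof}[Proof of Property~\ref{prop:cone}]
For $x=(u,u')$, definition \eqref{eq:class} gives
\begin{equation}\label{eq:edge}
\ip{e_x-e_{\bar x}}{h_a}=s_u(a)-s_{u'}(a).
\end{equation}
For vertices $u$ and $w$, fix a shortest path from $u$ to $w$. Let $p_{u,w}$ be the sum of $e_x-e_{\bar x}$ over the directed edges $x$ of this path. Then $\|p_{u,w}\|_\infty\le1$, and \eqref{eq:edge} telescopes to $\ip{p_{u,w}}{h_a}=s_u(a)-s_w(a)$. Define $p_u=K_r^{-1}\sum_wp_{u,w}$. Then $\|p_u\|_\infty\le1$ and
\[
\ip{p_u}{h_a}=s_u(a)-\frac1{K_r}\sum_{w\in V_r}s_w(a).
\]

For $1\le j\le r$, exactly $4\cdot3^{j-1}$ vertices are at distance $j$ from $a$. The last average therefore does not depend on $a$, and we call it $\bar s$. There are $2\cdot3^{r-1}-1$ vertices $w$ with $s_w(a)>0$, and $4\cdot3^{r-1}$ further vertices at distance exactly $r$. So fewer than half of the terms in the average are nonzero. Each term is at most $r$, and hence $0\le\bar s\le r/2$.

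The antisymmetry of $\kappa_x$ and the bound $\|\kappa_x\|_\infty\le3$ follow directly from \eqref{eq:kappa}. Finally, by \eqref{eq:edge},
\[
\ip{\kappa_x}{h_a}=s_u(a)-s_{u'}(a)-\ip{e_x-e_{\bar x}}{h_a}=0.\qedhere
\]
\end{proof}

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d,\ L$ & Bounds on the VC and Littlestone dimensions\\
$\alpha,\ \beta,\ \gamma$ & Excess risk, failure probability, stability parameter\\
$\Adv(A)$ & Largest loss advantage on a fixed record\\
$D_v,\ F_x(v)$ & Distribution indexed by $v$, and mean prediction at $x$ under it\\
$G_r,\ K_r,\ \cX_r$ & Graph of girth at least $4r+2$, its order, its directed edges\\
$\cG_R,\ \cG_R^k$ & Hard class and its $k$-fold product\\
$s_u,\ p_u$ & Score centered at $u$, and a vector that realizes it\\
$\kappa_x,\ \xi$ & Perturbations invisible to the class\\
$\Phi,\ \Psi$ & Potential and regularizer for Littlestone classes\\
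\bottomrule
\end{tabular}
\end{center}

\end{document}
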